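# One Head and One Coordinate: The Minimal Overparametrization that Makes Transformers Hard to Certify

Claude

*Autonomous unpublished manuscript*

## Abstract

A finite test establishes that a model is exactly correct only if it rules out every incorrect model of the same architecture. Back de Luca and Fountoulakis showed that, after one attention head and six residual coordinates are added to a hard-attention Transformer, every function of the original architecture needs exponentially many test examples. We determine how far this overhead can be reduced. One head and one coordinate already force every certificate to contain all $2^n$ inputs, and neither can be omitted. A fixed two-layer architecture retains a polynomially certifiable target after any constant number of heads, layers and feedforward units are added. A fixed one-head architecture retains one after arbitrarily many residual coordinates are added. We also prove a tight inequality bounding the number of hard enlargements in any nested sequence of hypothesis classes. It implies that a hardness theorem of this kind requires $\Omega(n/\log n)$ additional parameters in every log-precision model.

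## 1 Introduction

A model that passes a test suite may still be wrong on untested inputs. Exact certification asks how many labeled examples exclude this possibility, assuming that the model belongs to a known hypothesis class [1, 2].

Back de Luca and Fountoulakis [1] showed that a small change to the class can change the answer drastically. Every polynomial-size log-precision Transformer architecture computes some function with a polynomial certificate. After one head and six residual coordinates are added, all of its functions need exponential certificates [1, Theorem 4.2].

That theorem does not identify which added resource causes the hardness. It leaves open whether heads and layers alone would suffice, whether width alone would suffice, and whether a constant number of new parameters could have the same effect. A negative answer requires a small certificate against *every* model in the larger class, including models that compute in an entirely different way from the target.

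**Contributions.** We answer these three questions.

1. We determine the smallest overhead, in heads and residual coordinates, for which the theorem of [1] holds for all architectures.

   (a) One head and one coordinate force certificate size $2^n$ for every target (Theorem 4.1).

   (b) The statement fails without a new coordinate. Against any architecture of the same width with $N$ non-embedding parameters, some target of a fixed two-layer architecture has a certificate of size $n^{O(N)}$ (Theorem 4.2).

   (c) The statement fails without a new head. An explicit one-head target has a polynomial certificate against one-head models of arbitrary width and constant value dimension (Theorem 4.3).

2. We prove a limit that is independent of the architecture. If $j$ steps in a nested sequence of classes each force $K$ examples for every target, the last class has at least $\sum_{t\le j}\binom Kt$ members. This bound is tight (Theorem 4.4). It shows that exponential hardness at every step requires $\Omega(n)$ new parameter bits per step.

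## 2 Related work

Certificates are the teaching sets of Shinohara and Miyano [3] and Goldman and Kearns [4]. The closest work is [1], whose model and trigger-block strategy we use. Its general upper bound for exact certification is the classical halving argument, which finds an easy target somewhere in a given class. Bounds in terms of VC dimension have the same form [5]. They do not apply to our question, because the easy target must lie in the *smaller* class. Our growth inequality follows the Pascal recursion of the Sauer–Shelah lemma [6]. The teaching analogue of that lemma in [7] bounds the size of one class from above, whereas ours bounds the size of a chain from below.

The cost of testing against slightly larger implementations is classical for finite-state machines, where complete test suites grow exponentially in the number of extra states [8, 9]. Proposition 4.1 builds on another classical observation, that the queries of an exact learner form a teaching set [4].

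For Transformers, we use two familiar ideas. One is the limited information carried by an attention output [10], and the other is the description of hard-attention computations by tables [11]. Rajaraman, Sundaram and Tesfaye [12] give a width-independent count of the functions computed by single-layer attention. Feng and Stiller [13] separate one head from two for the computational problem of certifying a model from its weights. These works do not bound the number of labeled examples needed under overparametrization.

## 3 Preliminaries and notation

We write $[n]=\{1,\dots,n\}$, and $\mathbf e_i$ for the $i$th unit vector.

**Certificates.** Let $\mathcal H$ be a class of Boolean functions on a finite domain. A set $S$ of inputs is a certificate for $f$ against $\mathcal H$ if every $h\in\mathcal H$ that agrees with $f$ on $S$ equals $f$. The smallest size of such a set is $\operatorname{cert}(f,\mathcal H)$. The definition also makes sense when $f\notin\mathcal H$.

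**Datatypes.** Parameters and activations lie in a finite set $D\subset\mathbb R$ containing $0,\pm\frac12,\pm1,\pm F$, where $F$ is the largest magnitude in $D$. Rounding is monotone and fixes $D$, so overflow saturates at $\pm F$. Theorems 4.2 and 4.3 use the fixed-point datatype
$$
D_n=\delta\mathbb Z\cap[-F,F],\qquad R=2^{\lceil\frac12\log_2n\rceil},\quad F=R^6,\quad\delta=1/F,
$$
with rounding to nearest. Here $F\ge n^3$ and $|D_n|=\Theta(n^6)$, so the precision is logarithmic.

**Transformers.** We use the averaging-hard-attention model of [1, Definition C.2]. On input $x\in\{0,1\}^n$, position $i$ starts in state $h_i=E(x_i,i)$. The map $E:\{0,1\}\times[n]\to D^m$ is the embedding table, and $m$ is the width.

A *view* of a state $h$ is obtained by applying a projection matrix, subtracting the mean of the coordinates, and dividing by the Euclidean norm. Each head computes affine queries, keys and values from its own view. At each position it outputs the average value over all positions of maximum query–key dot product.

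With $o_i$ denoting the concatenated head outputs, a layer computes
$$
a_i=h_i+W^Oo_i+b^O,\qquad h_i'=a_i+W_2\operatorname{ReLU}(W_1u_i+b_1)+b_2,
$$
where $u_i$ is a view of $a_i$. The model accepts when an affine function of the last state at position $n$ is nonnegative. Normalization and averaging are rounded once, at the end. All other arithmetic is rounded after each scalar operation.

An architecture $\mathsf A$ fixes the dimensions and the order of evaluation. Parameters are *admissible* if every view is defined on every input. The class $\mathcal T_{\mathsf A}$ consists of the functions computed by admissible parameters. If $N(\mathsf A)$ is the number of scalar parameters outside the embedding table, then
$$
|\mathcal T_{\mathsf A}|\le|D|^{2nm+N(\mathsf A)}.\tag{1}
$$
An architecture is *fixed* if its numbers of layers and heads and all its dimensions are independent of $n$.

## 4 The minimal overparametrization for certification hardness

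### 4.1 Proof idea: spare capacity and identifiable families

A deceiver in [1] agrees with the target except on a trigger block. To produce exponentially many deceivers, a model must store a long trigger pattern and compare it with the input. One coordinate suffices for the storage and one head for the comparison.

For the converse results, we choose targets that exhaust one of these two resources. The following principle turns a lack of spare storage into a small certificate.

**Proposition 4.1 (Identifiable-family principle).** *Let $(f_E)_{E\in\mathcal G}$ be a nonempty finite family of functions. Suppose that a deterministic algorithm recovers $E$ from at most $Q$ adaptively chosen values of $f_E$. Then, for every class $\mathcal H$, some $E\in\mathcal G$ satisfies*
$$
\operatorname{cert}(f_E,\mathcal H)\le Q+|\mathcal H|/|\mathcal G|.
$$

Each hypothesis is consistent with the transcript of at most one $E$, so some transcript leaves few survivors. Appendix A.1 gives the proof.

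### 4.2 One head and one coordinate suffice

**Theorem 4.1 (Hardness with one head and one coordinate).** *Fix any datatype as in Section 3. Every architecture $\mathsf A$ has an extension $\mathsf A^+$, with one more final-layer head and one more residual coordinate, such that*
$$
\operatorname{cert}(f,\mathcal T_{\mathsf A^+})=2^n\qquad\text{for every }f\in\mathcal T_{\mathsf A}.
$$
*The new head has scalar queries and keys, and its view and values have dimension four.*

*Proof sketch.* The new coordinate marks mismatches with the trigger, and the new head detects their absence. We do not store the resulting bit. Instead, four saturating additions overwrite the original coordinates with a state that the original model maps to the desired label. See Appendix B.1. ∎

The construction realizes all the block deceivers of [1], so the approximate-certification bounds proved there also hold with this overhead.

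### 4.3 The coordinate is necessary

**Theorem 4.2 (Heads and depth cannot replace width).** *For every $m\ge25$ there are constants $C_m,n_m$ and a fixed two-layer architecture $\mathsf A_m$ of width $m$ with the following property. Let $n\ge n_m$ and $D=D_n$. For every architecture $\mathsf B$ of width $m$, some $f\in\mathcal T_{\mathsf A_m}$ satisfies*
$$
\operatorname{cert}(f,\mathcal T_{\mathsf B})\le C_m\,|D|^{N(\mathsf B)+2m}.
$$

*Proof sketch.* We construct a model that uses its input to specify a vector, and accepts if some position has that vector as its embedding. It works even though every residual coordinate initially holds random data. With the embedding of the last position fixed, a constant fraction of all tables can be recovered from polynomially many labels. This gives an identifiable family of size $\Omega(|D|^{2m(n-1)})$. The claim follows from (1) and Proposition 4.1. See Appendix B.2. ∎

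The competitor $\mathsf B$ may have any depth, any number of heads, and any head and feedforward dimensions. For each fixed $\mathsf B$, the certificate is polynomial. It has size $2^{o(n)}$ whenever $N(\mathsf B)=o(n/\log n)$. The conclusion also holds for every base architecture of width $m$ whose class contains $\mathcal T_{\mathsf A_m}$.

### 4.4 The head is necessary

Let $\mathrm{FIRST}_n(x)=1$ if $x_1,\dots,x_{n-1}$ contain a one and the first such one has odd index. Let $\mathrm{FIRST}_n(x)=0$ otherwise.

**Theorem 4.3 (Width cannot replace a head).** *Let $n\ge3$ and $D=D_n$. A fixed architecture with one layer, one head and width three computes $\mathrm{FIRST}_n$. If $\mathsf B$ has one head in total, with value dimension $c$, then*
$$
\operatorname{cert}(\mathrm{FIRST}_n,\mathcal T_{\mathsf B})\le64\,n^4\,(n|D|)^{2c}.
$$
*The certificate is explicit and depends only on $n$ and $c$.*

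*Proof sketch.* We test all inputs whose ones lie in a window of length $O(c\log n)$, with at most one exception. These tests force the largest attention scores of the positions to be nonincreasing. A long run of ties would give two tests with different labels the same attention output. The head therefore ignores everything far to the right of the first one, and the tests determine all its remaining behavior. See Appendix B.3. ∎

Together, Theorems 4.1–4.3 show that one head and one coordinate is the unique minimal pair of constant overheads for which the theorem of [1] holds.

### 4.5 From Transformers to arbitrary models

The last two theorems concern particular architectures and a particular datatype. We next give a limit that depends on neither.

For nonempty classes $\mathcal H_0\subseteq\mathcal H_1\subseteq\cdots$ on a finite domain, define the hardness of step $i$ by
$$
\tau_i=\min_{f\in\mathcal H_{i-1}}\operatorname{cert}(f,\mathcal H_i).
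$$
A hardness theorem for all architectures and all targets can be applied repeatedly, and then bounds every $\tau_i$ from below.

**Theorem 4.4 (Growth inequality).** *Let $K,j\ge0$ be integers. If at least $j$ of $\tau_1,\dots,\tau_L$ are at least $K$, then*
$$
|\mathcal H_L|\ge\sum_{t=0}^j\binom Kt .
$$
*Equality is attained for every $K$ and $j$.*

*Proof sketch.* Split all the classes at an input where a target and one of its deceivers disagree. Both sides lose at most one example of hardness, and the deceiver's side loses at most one step. See Appendix A.2. ∎

For a constant sequence, this recovers the halving bound. Its main consequence concerns the number of added parameters.

**Corollary 4.1 (Parameter cost of hardness).** *Suppose that $\mathcal H_i$ is described by at most $P+ik$ parameters from $D$, where $P\ge1$. For every integer $c\ge1$, fewer than $P$ of the first $cP$ steps have $\tau_i>P|D|^{ck+1}$.*

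Suppose that $P$ and $|D|$ are polynomial in $n$. If $k$ is constant, taking $c=100$ shows that over $99\%$ of these steps leave a target with a polynomial certificate. If every step has hardness $2^{\Omega(n)}$, taking $c=1$ gives $k=\Omega(n/\log n)$. This applies equally to softmax attention and recurrent networks. For a fixed architecture, Theorem 4.1 adds $2n+O(1)$ parameters, which is within a logarithmic factor of this bound.

The inequality also shows that width alone is insufficient at every constant depth and head count.

**Corollary 4.2 (Enlargements with unchanged heads).** *Let $|D|=n^{O(1)}$. Fix the numbers of layers and heads, the query, key and value dimensions, and the evaluation order of scores, all independently of $n$. There is a $\Lambda=n^{O(1)}$ such that every nested sequence of Transformer classes with these data has at most $\Lambda$ steps with $\tau_i>\Lambda$.*

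Both corollaries are proved in Appendix A.3.

## 5 Conclusion and future work

One head and one residual coordinate make every Transformer target maximally hard to certify, while a constant amount of either alone does not suffice in general. The coordinate brings $2n$ new embedding entries. The growth inequality shows that a nearly linear number of new parameters is unavoidable for any such theorem at logarithmic precision.

Several questions remain. The fixed-architecture examples use fixed-point arithmetic, so for floating point we obtain only the conclusions of Section 4.5. The targets in Theorem 4.2 are not explicit, and its constants are large. We also leave open the logarithmic gap in the number of added parameters.

## References

[1] A. Back de Luca and K. Fountoulakis. Certification from examples is hard for circuits and Transformers under minimal overparametrization. arXiv:2605.22964, 2026.

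[2] A. György, T. Lattimore, N. Lazić and C. Szepesvári. Beyond statistical learning: Exact learning is essential for general intelligence. arXiv preprint, 2025.

[3] A. Shinohara and S. Miyano. Teachability in computational learning. *New Generation Computing*, 1991.

[4] S. Goldman and M. Kearns. On the complexity of teaching. *Journal of Computer and System Sciences*, 1995.

[5] L. Hu, R. Wu, T. Li and L. Wang. Quadratic upper bound for recursive teaching dimension of finite VC classes. *COLT*, 2017.

[6] N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 1972.

[7] R. Samei, P. Semukhin, B. Yang and S. Zilles. Sauer's bound for a notion of teaching complexity. *ALT*, 2012.

[8] M. P. Vasilevskii. Failure diagnosis of automata. *Cybernetics*, 1973.

[9] T. S. Chow. Testing software design modeled by finite-state machines. *IEEE Transactions on Software Engineering*, 1978.

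[10] C. Sanford, D. Hsu and M. Telgarsky. Representational strengths and limitations of Transformers. *NeurIPS*, 2023.

[11] Y. Hao, D. Angluin and R. Frank. Formal language recognition by hard attention Transformers: Perspectives from circuit complexity. *TACL*, 2022.

[12] R. Rajaraman, R. Sundaram and A. Tesfaye. The head complexity of Boolean functions in single-layer attention. arXiv:2609.04046, 2026.

[13] C. Feng and B. Stiller. Checking leakage witnesses versus certifying bounded non-leakage. arXiv:2609.32134, 2026.

## A Generic certification tools

### A.1 Identifiable families

*Proof of Proposition 4.1.* Let $S_E$ be the set of inputs queried on $f_E$. Let $V_E\subseteq\mathcal H$ consist of the hypotheses that agree with $f_E$ on $S_E$. When run on any $h\in V_E$, the algorithm receives the same answers as on $f_E$ and outputs $E$. The sets $V_E$ are therefore pairwise disjoint, so one has size at most $|\mathcal H|/|\mathcal G|$.

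For this $E$, add to $S_E$ one point of disagreement for each $h\in V_E\setminus\{f_E\}$. The resulting set is a certificate of the stated size. ∎

### A.2 The growth inequality

*Proof of Theorem 4.4.* The case $j=0$ is immediate. Otherwise, let $i_1<\dots<i_j$ be steps of hardness at least $K$. Every step of
$$
\mathcal H_{i_1-1}\subseteq\mathcal H_{i_1}\subseteq\mathcal H_{i_2}\subseteq\dots\subseteq\mathcal H_{i_j}
$$
has hardness at least $K$, because $\mathcal H_{i_{a-1}}\subseteq\mathcal H_{i_a-1}$. We may thus assume $L=j$.

Write $\Phi(K,L)=\sum_{t\le L}\binom Kt$ and induct on $K$. If $K=0$ or $L=0$, the bound is $1$. Otherwise choose $f\in\mathcal H_0$. Since $\tau_1\ge1$, there are $g\in\mathcal H_1$ and an input $x$ with $g(x)\ne f(x)$. Put
$$
\mathcal H_i^b=\{h\in\mathcal H_i:h(x)=b\}.
$$
For $h\in\mathcal H_{i-1}^b$, adding $x$ to a certificate against $\mathcal H_i^b$ gives a certificate against $\mathcal H_i$. Hence $\operatorname{cert}(h,\mathcal H_i^b)\ge K-1$.

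The classes $\mathcal H_0^{f(x)},\dots,\mathcal H_L^{f(x)}$ all contain $f$. The classes $\mathcal H_1^{g(x)},\dots,\mathcal H_L^{g(x)}$ all contain $g$. Applying the induction hypothesis to these two chains gives
$$
|\mathcal H_L|\ge\Phi(K-1,L)+\Phi(K-1,L-1)=\Phi(K,L).
$$

For equality, let $\mathcal H_i$ consist of the indicators of subsets of $[K]$ of size at most $i$. Changing any single value of a member of $\mathcal H_{i-1}$ gives a member of $\mathcal H_i$. Thus every $\tau_i$ equals $K$, and $|\mathcal H_j|=\Phi(K,j)$. ∎

### A.3 Consequences of the growth inequality

*Proof of Corollary 4.1.* Put $K=P|D|^{ck+1}+1$. If $P$ of the first $cP$ steps had hardness at least $K$, then
$$
|\mathcal H_{cP}|\ge\binom KP\ge(K/P)^P>|D|^{P+cPk}.
$$
This exceeds the number of parameter assignments. ∎

*Proof of Corollary 4.2.* Let $c$ be the sum of all query, key and value dimensions. Fix a model. At each layer, the state at position $i$ is determined by $i$, $x_i$ and the outputs of earlier heads at position $i$.

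Form a table with a row for each choice of $i$, $x_i$ and all head outputs at that position. There are at most $2n|D|^c$ rows. In each row, record the resulting queries, keys, values and readout bit, using zero where a view is undefined. The entries for a layer depend only on head outputs from earlier layers. The table therefore determines the computation layer by layer, and hence the function computed.

The union of all the classes thus has at most $(2|D|^c)^{2n|D|^c}\le2^\Lambda$ members, for an integer $\Lambda=n^{O(1)}$. By Theorem 4.4, $\Lambda+1$ steps of hardness at least $\Lambda+1$ would require $2^{\Lambda+1}$ members. ∎

## B Transformer constructions and proofs

### B.1 Block overrides with one head and one coordinate

*Proof of Theorem 4.1.* Fix $f\in\mathcal T_{\mathsf A}$, a set $I\subseteq[n]$, a pattern $\pi\in\{0,1\}^I$ and a label $\sigma$. We construct a model that outputs $\sigma$ when $x_I=\pi$ and outputs $f(x)$ otherwise.

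**Step 1: choose a replacement state.** We need a model for $f$ and a vector $v\in D^m$ on which its last feedforward block is defined and leads to output $\sigma$.

If $f$ is nonconstant, take any model for $f$ and any $x'$ with $f(x')=\sigma$. Let $v$ be the state at position $n$ after the last attention update on $x'$.

If $f$ is the constant $\sigma_0$, use the following model. All embeddings equal $\mathbf e_1$, all projections are $z\mapsto(z_1,-z_1,0,\dots,0)$, and the readout is $(2\sigma_0-1)z_1$. All other parameters are zero. One of $v=\pm\mathbf e_1$ gives output $\sigma$.

**Step 2: store the pattern.** Append to $E(a,i)$ a coordinate equal to $-1$ if $i\in I$ and $a\ne\pi_i$, and equal to $1$ otherwise. All inherited projections and the readout give it weight zero. It receives only zero updates.

**Step 3: detect the block.** The new head projects this coordinate $t=\pm1$ to $t(\frac12,\frac12,-\frac12,-\frac12)$. Normalization leaves this vector unchanged. Writing $u$ for the view, use query $1$, key $-u_1$, and four value coordinates all equal to $u_1+\frac12$.

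If there is a mismatch, only mismatches are attended to, and their values are zero. Otherwise all values are one. At every position, the output is $\mathbf 1[x_I=\pi]\cdot(1,1,1,1)$.

**Step 4: overwrite the state.** For each $j\le m$, give these four outputs the weights $F,F,-F,v_j$ in row $j$ of $W^O$. Add the four products one at a time, after the inherited attention update.

Outside the block, these additions change nothing. Inside it, the first makes coordinate $j$ nonnegative, the second makes it $F$, the third makes it $0$, and the fourth makes it $v_j$. Every position then has original coordinates $v$. The remaining views are defined and the output is $\sigma$.

The architecture $\mathsf A^+$ is independent of $f,I,\pi,\sigma$. Taking $I=[n]$ and $\sigma=f(\pi)$ shows that it computes $f$. Taking $\sigma=1-f(\pi)$ gives a function that differs from $f$ only at $\pi$. Every certificate therefore contains every input. ∎

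### B.2 A Transformer that reveals its embedding table

*Proof of Theorem 4.2.* Fix $m\ge25$ and take $n$ sufficiently large in terms of $m$. In particular, assume $R>m+2$.

**Step 1: counters and addresses.** Let $J=[m]\times[12]$. For $z\in D^m$, define $\varphi(z)\in\{0,1\}^J$ by
$$
\varphi(z)_{j,c}=\mathbf 1[z_j>z_{j+c}],
$$
with coordinate indices taken modulo $m$. Since $m\ge25$, the $12m$ unordered pairs $\{j,j+c\}$ are distinct.

For $d\in\mathbb Z^J$, define $v(d)\in\mathbb R^m$ by
$$
v(d)_j=\delta\sum_{c=1}^{12}R^{c-1}d_{j,c}.
$$
Because $\delta R^{12}=F$, the vectors $v(d)$ with $\|d\|_\infty<R$ are exactly the $z\in D^m$ with $\|z\|_\infty<F$. Among these $d$, only $d=0$ has $v(d)=0$.

Define $d^\circ$ by $d^\circ_{j,1}=j$ and $d^\circ_{j,c}=0$ for $c>1$. Put $z^\circ=v(d^\circ)=\delta(1,2,\dots,m)$. We consider tables $E$ in which $E(0,n)=E(1,n)=z^\circ$ and every entry has pairwise distinct coordinates. For such a table, set
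$$
\Delta_i=\varphi(E(1,i))-\varphi(E(0,i)),\qquad d(x)=d^\circ+\sum_{i=1}^nx_i\Delta_i.
$$
Steps 2–4 construct an admissible model with table $E$ whose function $f_E$ satisfies
$$
f_E(x)=\mathbf 1\bigl[\,E(x_i,i)=v(d(x))\text{ for some }i\in[n]\,\bigr]
\quad\text{whenever }\|d(x)\|_\infty<R.\tag{2}
$$

**Step 2: compute the counters.** The first layer has one head for each $(j,c)\in J$. It projects a state $z$ to $(t,t,-t,-t)$, where $t$ is the saturated difference $z_j-z_{j+c}$. This difference is nonzero, so the view is defined and has first coordinate $u_1=\varphi(z)_{j,c}-\frac12$.

The query is zero, so all positions are attended to. The value is
$$
nu_1+\Bigl(\frac n2+d^\circ_{j,c}-\sum_{i=1}^n\varphi(E(0,i))_{j,c}\Bigr),
$$
where the parenthesized term is a bias. All these operations are exact, and the average is $d(x)_{j,c}$. One of the heads has four further value coordinates, each equal to the constant $1$.

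**Step 3: compare each embedding with the address.** Let $\kappa=(3,2,\dots,2)\in\mathbb Z^m$. At a position with embedding $z$, evaluate coordinate $j$ of the attention update in the following order.

First sum the products $-\delta R^{c-1}d(x)_{j,c}$ and add $z_j$, obtaining some $y\in D$. If $\|d(x)\|_\infty<R$, the sum of products is exact, so $y$ has the same sign as $z_j-v(d(x))_j$.

Next use the four constant outputs to add, in order,
$$
F-\delta,\qquad-(F-\delta),\qquad-(F-\delta),\qquad F-\delta.
$$
By saturation, the first two additions replace $y$ with $\min(y,\delta)$. The last two take the maximum of this number and $-\delta$. The result is $\delta\operatorname{sgn}(y)$. Finally add the bias $\delta\kappa_j$.

On every input, position $i$ now has state $\delta(\kappa+\xi_i)$ for some $\xi_i\in\{-1,0,1\}^m$. When $\|d(x)\|_\infty<R$, we have $\xi_i=0$ exactly when $E(x_i,i)=v(d(x))$.

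**Step 4: detect a match.** The second layer has one head, with projection $z\mapsto(z,z,-z,-z)$. The first $m$ coordinates $u$ of its view are the rounding of $z/(2\|z\|_2)$. Its query is $1$, and its key and value both equal $\langle\kappa,u\rangle$. It therefore outputs the largest key. The key at position $i$ is within $2m\delta$ of
$$
\rho(\xi_i)=\frac{\langle\kappa,\kappa+\xi_i\rangle}{2\|\kappa+\xi_i\|_2}.
$$

The first two coordinates of $\kappa+\xi$ lie in $\{2,3,4\}$ and $\{1,2,3\}$. Their ratio is $3/2$ only when they equal $3$ and $2$. Thus $\kappa+\xi$ is parallel to $\kappa$ only for $\xi=0$. By Cauchy–Schwarz, there is a $\gamma=\gamma(m)>0$ with $\rho(\xi)\le\rho(0)-\gamma$ for every nonzero $\xi\in\{-1,0,1\}^m$.

Add the head output to coordinate $1$, whose previous value lies in $[2\delta,4\delta]$. The readout compares this coordinate with the rounding of $\rho(0)-\gamma/2$. For large $n$, it accepts exactly when some $\xi_i$ is zero.

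Both feedforward blocks have projection $z\mapsto(z_1,-z_1)$ and zero weights and biases. Coordinate $1$ is positive after each attention update on every input, so the model is admissible. This defines $\mathsf A_m$ and proves (2).

**Step 5: many tables are good.** Call $E$ *good* if it satisfies the following conditions.

- **(G1)** The $2(n-1)$ entries at positions $i<n$ are distinct. Each has pairwise distinct coordinates of magnitude less than $F$. None equals $v(d^\circ+\Delta)$ for an integer vector $\Delta$ with $\|\Delta\|_\infty\le2$.
- **(G2)** The vectors $\Delta_1,\dots,\Delta_{24m}$ are the signed unit vectors of $\mathbb Z^J$, in a prescribed order.
- **(G3)** Each signed unit vector equals $\Delta_i$ for at least $5R$ positions $i<n$.

Choose the entries at positions $i<n$ independently and uniformly from $D^m$. By a union bound, (G1) fails with probability $O_m(n^2/|D|)=o(1)$.

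Each strict ordering of the coordinates of an entry has probability $(1-o(1))/m!$. Given $(j,c)$, take two orderings in which $j$ and $j+c$ are adjacent and which differ only by exchanging them. Their $\varphi$-vectors differ only at $(j,c)$. Hence each signed unit vector occurs as $\Delta_i$ with probability at least $(1-o(1))/(m!)^2$.

The $\Delta_i$ are independent. It follows that (G2) has probability at least a positive constant depending only on $m$. Since $R=O(\sqrt n)$, Chebyshev's inequality shows that (G3) fails with probability $o(1)$. The set $\mathcal G$ of good tables therefore satisfies
$$
|\mathcal G|\ge c_m|D|^{2m(n-1)}\qquad\text{for some }c_m>0.\tag{3}
$$

**Step 6: recover the counter increments.** Suppose we can query $f_E$ for an unknown good $E$. The first $24m$ increments are known by (G2).

For $24m<i<n$ and each $\Delta\in\{-1,0,1\}^J$, choose a subset of the first $24m$ positions whose increments sum to $-\Delta$. Query the input that has ones exactly on this subset and at position $i$. Its counter vector is $d^\circ+\Delta_i-\Delta$, which has supremum norm at most $m+2<R$.

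By (2) and (G1), this input is accepted exactly when $v(d^\circ+\Delta_i-\Delta)=z^\circ$. That happens exactly when $\Delta=\Delta_i$. We thus recover all increments with at most $n3^{12m}$ queries.

**Step 7: recover the table.** Fix $i<n$ and $z\in D^m$ with $\|z\|_\infty<F$. Write $z=v(d)$ with $\|d\|_\infty<R$.

For each $a\in\{0,1\}$, the vector $d-d^\circ-a\Delta_i$ has supremum norm at most $2R$. By (G3), we can find two disjoint subsets of $[n-1]\setminus\{i\}$ whose increments each sum to this vector. For each subset, query the input that has ones on the subset, has $x_i=a$, and is zero elsewhere. All four inputs have counter vector $d$. By (2), each is accepted exactly when $z$ occurs among its embeddings.

We claim that $z=E(a,i)$ if and only if both inputs with $x_i=a$ are accepted and both inputs with $x_i=1-a$ are rejected. The forward implication holds because, by (G1), $E(a,i)$ differs from every other entry. For the converse, consider the other possibilities.

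- If $z$ is not an entry, all four inputs are rejected. If $z=z^\circ$, all four are accepted.
- If $z=E(1-a,i)$, the inputs with $x_i=a$ are rejected.
- If $z=E(1,t)$ with $t\ne i,n$, then by disjointness some input with $x_i=a$ has $x_t=0$ and is rejected.
- If $z=E(0,t)$ with $t\ne i,n$, then some input with $x_i=1-a$ has $x_t=0$ and is accepted.

This proves the claim. Trying all $i$ and $z$ recovers $E$, with a total of $Q\le n3^{12m}+4n|D|^m$ queries.

Proposition 4.1, together with (1) and (3), now gives a good table $E$ with
$$
\operatorname{cert}(f_E,\mathcal T_{\mathsf B})\le Q+c_m^{-1}|D|^{N(\mathsf B)+2m}\le C_m|D|^{N(\mathsf B)+2m}.\qquad∎
$$

### B.3 An explicit certificate against one head

*Proof of Theorem 4.3.* Write $f=\mathrm{FIRST}_n$ and $\nu=n-1$.

**Step 1: compute the target.** Embed each position as $z=(F,2\alpha,2\beta)$. Here $(\alpha,\beta)=(n-i,\ i\bmod2)$ if $i\le\nu$ and $x_i=1$, and $(\alpha,\beta)=(0,0)$ otherwise.

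With projection $z\mapsto(z,z,-z,-z)$, the first three coordinates of the view are the rounding of
$$
\frac{(\frac12,\delta\alpha,\delta\beta)}{\sqrt{1+\eta}},\qquad\eta=4\delta^2(\alpha^2+\beta^2)\le4\delta^2n^2<2\delta.
$$
The division changes each coordinate by at most $\eta/4<\delta/2$. These coordinates of the view are therefore exactly $u=(\frac12,\delta\alpha,\delta\beta)$.

Use query $1$, key $u_2$ and value $Fu_3$. The head outputs $f(x)$. Add this output to coordinate $3$, which is initially zero at position $n$, and use the readout $z_3-1$. The feedforward block has projection $(z_1,-z_1)$ and zero weights and biases.

**Step 2: define the certificate.** Let $w$ be the least even integer with $2^{w/2}>n(n|D|)^c$. Let $S$ contain every input whose ones in $[\nu]$, with at most one exception, lie in an interval of $w+3$ positions. The bit $x_n$ is arbitrary. Then
$$
|S|\le2n^2\,2^{w+3}\le64n^4(n|D|)^{2c}.
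$$

Suppose that $g\in\mathcal T_{\mathsf B}$ agrees with $f$ on $S$. Fix either value of $x_n$ for the rest of the proof, which fixes the query at position $n$. Since there is only one head, the score $s_i(x_i)$ and the value of position $i$ depend only on $i$ and $x_i$. The label $g(x)$ is determined by the number of maximum-score positions and the sum of their values.

For $i\le\nu$, put $M_i=\max\{s_i(0),s_i(1)\}$. Let $s_n$ be the fixed score of position $n$.

**Step 3: the scores are ordered.** We claim that, for $i\le\nu-3$,
$$
M_i\ge M_j\ \ (i<j\le\nu),\qquad M_i\ge s_j(0)\ \ (j<i),\qquad M_i\ge s_n.\tag{4}
$$
If flipping bit $i$ of an input changes $g$, then $M_i$ is at least the score of every other position on that input. Otherwise position $i$ would be ignored both before and after the flip.

Apply this observation to the inputs $\mathbf e_{i+1}$, $\mathbf e_{i+3}$ and $\mathbf e_{i+1}+\mathbf e_j$ for $i+1<j\le\nu$. Each lies in $S$ before and after flipping bit $i$, and the flip changes $f$. Together these inputs exhibit every score on the right-hand sides of (4).

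**Step 4: long ties are impossible.** We claim that $M_i>M_{i+w}$ whenever $i+w\le\nu-3$. Otherwise, by (4), both equal some $\mu$.

Fix bit $i+w$ to a value with score $\mu$, and set all bits of $[\nu]$ outside $[i,i+w]$ to zero. For $A\subseteq[i,i+w-1]$, let $x^A$ be the resulting input whose remaining ones are at $A$. Every $x^A$ lies in $S$. By (4), its maximum score is $\mu$.

Let $\Psi(A)$ consist of the number of positions with score $\mu$ and the exact sum of their values. It determines $g(x^A)$ and takes at most $n(n|D|)^c$ values. Since each position contributes separately, there are vectors $\psi_t$ with
$$
\Psi(A)=\Psi(\varnothing)+\sum_{t\in A}\psi_t.
$$

By the choice of $w$, two distinct subsets $A,A'$ of $\{i,i+2,\dots,i+w-2\}$ have the same $\Psi$. Removing their intersection makes them disjoint and preserves this equality. Let $t=\min(A\cup A')$, and assume $t\in A$.

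Neither set contains $t+1$, so $A\cup\{t+1\}$ and $A'\cup\{t+1\}$ also have the same $\Psi$. The corresponding inputs have their first ones at $t$ and $t+1$. Thus $g$ gives them the same label and $f$ gives them different labels, contradicting agreement on $S$.

**Step 5: extend agreement to all inputs.** Let $x\notin S$. Its first one is at some $i\le\nu-3-w$. By (4) and Step 4,
$$
s_i(0)\le M_{i+w}<M_i.
$$
Hence $s_i(1)=M_i>M_j$ for every $j$ with $i+w\le j\le\nu$. None of these positions is attended to, whatever its bit.

Setting all these bits to zero changes neither $g(x)$ nor $f(x)$, and produces an input in $S$. Therefore $g(x)=f(x)$. This holds for both values of $x_n$, so $S$ is a certificate. ∎
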